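# Second Order Conditions for Problems with Nonconvex Piecewise Polyhedral State Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Russak's second order conditions for the state constraints $\psi^\alpha(t,x)\le0$ are extended to the constraint
$$(t,\psi(t,x))\in K,$$
where $K$ is any finite union of closed convex polyhedra. The data are smooth and Russak's rank condition on $\psi$ is retained. The control may be any bounded measurable function, and the contact set is arbitrary. A second variation with no envelope term is shown to be non-negative on a class of critical variations which includes displacements of time. Normality is not needed for this, but for a normal arc a single set of multipliers serves for the whole class.

Positivity of the same form is then shown to characterize quadratic growth. This part concerns normal arcs with piecewise continuous control whose velocity jumps wherever the control does. It assumes the strengthened Legendre condition and finitely many passages through nonconvex points of $K$, each satisfying a strict first order condition.

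**Table of Contents**

1. Introduction
2. A Basic Problem
3. Normality
4. An Imbedding Lemma
5. Proof of the First Statement of Theorem 3.1
6. Proof of the Inequality (12)
7. Two Auxiliary Lemmas
8. Proof of Theorem 3.2
9. Examples

## 1. Introduction

Consider the minimization of an integral over the solutions of $\dot x=f(t,x,u)$, subject to end conditions, finitely many integral constraints, and the state constraint
$$(t,\psi(t,x(t)))\in K,\qquad \psi=(\psi^1,\dots,\psi^m).$$
Russak [1], following Hestenes [2], treats the case $\psi^\alpha\le0$. He assumes that $\psi_xf_u$ has rank $m$ and that the solution is normal and has a continuous control. He concludes that the multipliers are unique and that the second variation is non-negative on a class of variations with $\delta\psi^\alpha\le0$ near the contact set.

Here $K$ is any finite union of closed convex polyhedra. This admits the exterior of a polyhedral obstacle, either-or and complementarity conditions, networks, and convex polyhedra whose active faces have dependent normals. Since $\psi$ is nonlinear, the faces may be curved and may move.

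Theorem 3.1 extends all of Russak's conclusions to this class, and gives a version without normality. Theorem 3.2 shows that the new condition is exact under the additional hypotheses (A)–(C) of Section 3. Two difficulties arise which are absent for the orthant.

* The time at which an arc rounds a nonconvex corner must be varied. Example 9.1 is a weak local minimum which the new condition excludes from being a strong one.
* When the normals of the faces are dependent, the constraints cannot be truncated one at a time. Lemma 7.1 treats them all at once, and this is why no envelope term appears.

For smooth inequalities and for convex constraints, the work following [1] includes the envelope term of Kawasaki [3], the conditions of Páles and Zeidan [4], the no-gap theory of Bonnans and Hermant [5] and of Bonnans, Dupuis and Pfeiffer [6], and conditions without normality [7], [8]. Several of these cover control constraints or constraints of higher order, which we do not. General closed sets are treated in [9], [10] by second order tangents taken at fixed times. As far as we know, no earlier result gives an envelope-free condition with a single multiplier, or a characterization of quadratic growth, for the present class of sets.

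Several tools are borrowed. The change of time is due to Dubovitskii and Milyutin [11], and the second order variation of switching times belongs to the theory of broken extremals [12]. Combining convex branches through a unique multiplier is standard in finite dimensional complementarity problems [13]. Lemma 7.2 is a polyhedricity statement in the sense of Haraux and Mignot. Wachsmuth proved polyhedricity for pointwise affine constraints with linearly independent active normals [14], and developed its extension to finitely many side conditions [15]. Lemma 7.2 removes the independence assumption for functions of one variable. Maps which collapse neighborhoods of polyhedral faces, as in Lemma 7.1, also occur in Almgren's regularity theory [16].

## 2. A Basic Problem

An arc $a$ consists of a Lipschitz function $x(t)\in\mathbb R^N$, a bounded measurable control $u(t)$ on $[t^0,t^1]$, and a parameter vector $b$. For almost all $t$ the points $(t,x(t),u(t))$ lie in a compact subset of a given open set, and $b$ lies in a given open set. The arc is *admissible* if
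$$\dot x=f(t,x,u),\qquad x(t^j)=X^j(b)\quad(j=0,1),\tag{1a}$$
$$(t,\psi(t,x(t)))\in K\qquad(t^0\le t\le t^1),\tag{1b}$$
$$I_\gamma(a)\le0\quad(1\le\gamma\le n'),\qquad I_\gamma(a)=0\quad(n'<\gamma\le n),\tag{1c}$$
where
$$I_\gamma(a)=g_\gamma(b)+\int_{t^0}^{t^1}L_\gamma(t,x,u)\,dt\qquad(0\le\gamma\le n).$$
The functional to be minimized is $I_0$.

The set $K\subset\mathbb R^{1+m}$ is a finite union of polyhedra, a polyhedron always being closed and convex. The functions $f,L_\gamma,g_\gamma,X^j$ are of class $C^2$ and $\psi$ is of class $C^3$. Put $\phi=\psi_t+\psi_xf$.

Fix an admissible arc $a_0=(x_0,u_0,b_0)$. Functions written without arguments are evaluated along $a_0$. We assume throughout the rank condition
$$\phi_u\phi_u^{\mathsf T}\ \text{ is uniformly positive definite for almost all } t.\tag{2}$$
Inequalities (1c) which are strict at $a_0$ play no part and are deleted. Thus $I_\gamma(a_0)=0$ for $\gamma\ge1$.

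An arc is *$\varepsilon$-close* to $a_0$ if some increasing Lipschitz map $\theta$ of $[t^0,t^1]$ onto itself satisfies
$$\|\dot\theta-1\|_\infty+\|x\circ\theta-x_0\|_\infty+\|u\circ\theta-u_0\|_\infty+|b-b_0|<\varepsilon .\tag{3}$$
Consider the property that, for some $\varepsilon>0$, all admissible $\varepsilon$-close arcs satisfy
$$I_0(a)\ge I_0(a_0)+c\,D(a),\qquad D(a)=\int_{t^0}^{t^1}|x-x_0|^2dt+|b-b_0|^2 .\tag{4}$$
We call $a_0$ a *local solution* if this holds with $c=0$, and speak of *quadratic growth* if it holds with some $c>0$. Every strong local minimum is a local solution. When $u_0$ is continuous, so is every weak local minimum.

**Variations.** An *extended arc* is a parameter $b$ together with a solution of
$$dt/ds=\sigma,\qquad dx/ds=\sigma f(t,x,u)\qquad(t^0\le s\le t^1)\tag{5}$$
with bounded controls $(\sigma,u)$. We identify $a_0$ with the extended arc having $t=s$ and $\sigma=1$.

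On extended arcs put $I_\gamma=g_\gamma+\int\sigma L_\gamma\,ds$. Let $I_{n+1},\dots,I_\Omega$ be the components of $t(t^j)-t^j$ and $x(t^j)-X^j(b)$, for $j=0,1$. Write
$$I=(I_0,\dots,I_\Omega),\qquad \Gamma(a)(s)=\big(t(s),\psi(t(s),x(s))\big),\qquad \zeta_0=\Gamma(a_0).$$
An extended arc near $a_0$ with $I_{n+1}=\dots=I_\Omega=0$ is a reparametrization of an ordinary arc which is close to $a_0$ in the sense of (3).

A *variation* $Y=(\tau,y,v,z)$ of $(t,x,u,b)$ satisfies
$$\dot y=f_t\tau+f_xy+f_uv+\dot\tau f .\tag{6}$$
The corresponding variations of $I$ and $\Gamma$ are denoted by $I'(Y)$ and
$$\eta_Y=(\tau,\ \psi_t\tau+\psi_xy).$$
For $q=1,2,\infty$, let $Z_q$ be the space of variations with finite norm
$$\|Y\|_q=|\tau(t^0)|+|y(t^0)|+|z|+\|\dot\tau\|_{L^q}+\|v\|_{L^q}.$$
Unless otherwise stated, variations belong to $Z_2$.

**The geometry of $K$.** Near any $\zeta\in K$, the set $K$ coincides with $\zeta+K(\zeta)$, where $K(\zeta)$ is a finite union of polyhedral cones. Let $\mathcal L(\zeta)$ be the largest linear subspace with $K(\zeta)+\mathcal L(\zeta)=K(\zeta)$. Then $\mathcal L(\zeta')\supset\mathcal L(\zeta)$ for all $\zeta'\in K$ near $\zeta$.

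A *pattern* is a finite family of pairs $(T_j,P_j)$ such that the $T_j$ are closed sets covering $[t^0,t^1]$, each $P_j\subset K$ is a polyhedron, and $\zeta_0(T_j)\subset P_j$. Patterns exist: take the polyhedra which make up $K$, and $T_j=\zeta_0^{-1}(P_j)$.

A variation is *tangent* to the pattern if, for each $j$ and each $s\in T_j$, the vector $\eta_Y(s)$ lies in the tangent cone of $P_j$ at $\zeta_0(s)$. If $K$ is convex one may use the single pair $([t^0,t^1],K)$. Tangency then means only that $\eta_Y(s)\in K(\zeta_0(s))$ for all $s$.

## 3. Normality

Call $Y\in Z_\infty$ *neutral* if each $s$ has a neighborhood on which $\eta_Y$ takes its values in $\mathcal L(\zeta_0(s))$. The neutral variations form a linear space. The arc $a_0$ is *normal* if $I_1',\dots,I_\Omega'$ are linearly independent on this space.

Let $\lambda\in\mathbb R^{1+\Omega}$ and $\kappa\in\mathbb R^{1+m}$. Let $\bar\mu=(\mu_0,\mu)$ be a bounded measurable function with values in $\mathbb R^{1+m}$, and let $(p_0,p)$ be a Lipschitz function with values in $\mathbb R^{1+N}$. Write $E^j=(t(t^j),x(t^j))$ for the end points of an extended arc, and set
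$$H=p\cdot f-\sum_{\gamma=0}^n\lambda_\gamma L_\gamma-\mu\cdot\phi,$$
$$G(E^0,E^1,b)=\sum_{\gamma=0}^n\lambda_\gamma g_\gamma+\sum_{\gamma>n}\lambda_\gamma I_\gamma+\kappa\cdot\Gamma(a)(t^0),$$
$$M(\eta)=\kappa\cdot\eta(t^0)+\int_{t^0}^{t^1}\bar\mu\cdot\dot\eta\,ds .\tag{7}$$
Derivatives of $H$ are taken with $p$ and $\mu$ held fixed. These quantities form a *multiplier set* if
$$\dot p=-H_x,\qquad \dot p_0=-H_t,\qquad H_u=0,\qquad p_0+H=\mu_0,\tag{8a}$$
$$(p_0,p)(t^0)=G_{E^0},\qquad (p_0,p)(t^1)=-G_{E^1},\qquad G_b=0,\tag{8b}$$
$$\lambda\ne0,\qquad\lambda_0,\dots,\lambda_{n'}\ge0,\qquad M(\eta_Y)=0\ \text{ for all neutral }Y.\tag{9}$$
The multiplier set *supports* a pattern if $M(\eta_Y)\le0$ for every $Y$ tangent to that pattern. Its second variation is
$$Q(Y)=G''\big[(\tau,y)(t^0),(\tau,y)(t^1),z\big]-\int_{t^0}^{t^1}\Big\{H''[\tau,y,v]+2\dot\tau\,(H_t\tau+H_xy)\Big\}ds .\tag{10}$$
Here $G''$ and $H''$ are the Hessian quadratic forms in $(E^0,E^1,b)$ and $(t,x,u)$.

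A variation is *critical* if
$$I'_\gamma(Y)\le0\quad(0\le\gamma\le n'),\qquad I'_\gamma(Y)=0\quad(n'<\gamma\le\Omega).\tag{11}$$
Let $\mathcal C$ be the class of critical variations which are tangent to at least one pattern.

**Theorem 3.1.** *Let $a_0$ be a local solution satisfying (2).*

*(i) If $a_0$ is normal, then every multiplier set has $\lambda_0>0$, and at most one has $\lambda_0=1$.*

*(ii) Whether or not $a_0$ is normal, let $Y$ be a critical variation tangent to a pattern. Then some multiplier set supports that pattern and satisfies*
$$Q(Y)\ge0.\tag{12}$$

*(iii) If $a_0$ is normal, then exactly one multiplier set has $\lambda_0=1$. It supports every pattern, and satisfies (12) for every $Y\in\mathcal C$.*

Suppose that $K=\mathbb R\times(-\infty,0]^m$. The neutral variations with $\tau=0$ are then those satisfying (10b) of [1]. The variations with $\eta_Y=(\tau,0)$ furnished by Lemma 4.1 are also neutral, and they account for the two end conditions on $t$. Hence normality in the sense of [1] implies normality here. For $\tau=0$ the form $Q$ is Russak's second variation, and his class of variations is contained in $\mathcal C$. His slightly different regularity conventions are covered at the end of Section 7.

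To state the converse, suppose that $u_0$ is piecewise continuous. A time $r$ is a *corner* if the cone $K_r=K(\zeta_0(r))$ is not convex. At an interior corner put
$$\mathcal L_r=\mathcal L(\zeta_0(r)),\qquad w^+=\dot\zeta_0(r+),\qquad w^-=-\dot\zeta_0(r-).$$
Both $w^+$ and $w^-$ lie in $K_r$. Given a multiplier set, the corner is *strict* if:

* $K_r$ is convex in a neighborhood of $w^+$ and in a neighborhood of $w^-$;
* $\bar\mu$ has bounded variation near $r$;
* the jump $m_r=\bar\mu(r-)-\bar\mu(r+)$ satisfies

$$m_r\cdot\xi<0\quad\text{whenever }\xi\notin\mathcal L_r\text{ and }\ \xi+hw^+,\ \xi+hw^-\in K_r\ \text{ for all }h\ge0 .\tag{13}$$

Let $\mathcal T$ be the class of $\eta\in H^1$ with $\eta(r)\in\mathcal L_r$ at each corner and $\eta(s)\in K(\zeta_0(s))$ at all other times. Let $\mathcal C_0$ be the class of critical variations such that $\eta_Y\in\mathcal T$ and $\tau$ is affine on each interval of continuity of $u_0$.

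**Theorem 3.2.** *Let $a_0$ be a normal admissible arc satisfying (2). Assume:*

*(A) $u_0$ is piecewise continuous, and $\dot x_0$ jumps at each jump of $u_0$;*

*(B) there is a multiplier set with $\lambda_0=1$ which supports every pattern, and $-H_{uu}$ is uniformly positive definite;*

*(C) there are finitely many corners, each of them interior and strict.*

*Then $\mathcal C_0\subset\mathcal C$, and quadratic growth holds if and only if $Q(Y)>0$ for every nonzero $Y\in\mathcal C_0$.*

Away from the corners, no strict complementarity and no structure of the contact set are assumed. When $K$ is convex, (C) is vacuous.

## 4. An Imbedding Lemma

An extended arc near $a_0$ is determined by its initial point, controls and parameter. We identify the increments of these data with elements of $Z_\infty$. Then $I$ and $\Gamma$ are $C^2$ maps near $a_0$, the latter with values in $W^{1,\infty}$. For $\Gamma$ this follows from $d\Gamma/ds=\sigma(1,\phi)$ and $\phi\in C^2$.

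**Lemma 4.1.** *There is a linear map $R$, bounded from $W^{1,q}$ to $Z_q$ for $q=1,2,\infty$, such that $\eta_{R\omega}=\omega$. There is also a $C^2$ family of extended arcs $a(Y)$, defined for small $Y\in Z_\infty$, with $a(0)=a_0$, with derivative the identity at $0$, and with*
$$\Gamma(a(Y))=\zeta_0+\eta_Y .\tag{14}$$

*Proof.* By (2), $\phi_u$ has the bounded right inverse $\phi_u^+=\phi_u^{\mathsf T}(\phi_u\phi_u^{\mathsf T})^{-1}$. Since $\phi_u=\psi_xf_u$ with $f_u$ bounded and $\psi_x$ continuous, $\psi_x$ also has a right inverse $\psi_x^+$ at $t^0$. Every variation satisfies
$$\frac d{ds}(\psi_t\tau+\psi_xy)=\phi_t\tau+\phi_xy+\phi_uv+\dot\tau\phi .$$
Given $\omega=(\omega_0,\tilde\omega)$, set $z=0$, $\tau=\omega_0$, and
$$y(t^0)=\psi_x^+(\tilde\omega-\psi_t\tau)(t^0),\qquad v=\phi_u^+\big(\dot{\tilde\omega}-\phi_t\tau-\phi_xy-\dot\tau\phi\big).$$
Then (6) is a linear equation for $y$ with bounded coefficients. Its solution defines $R\omega$, and Gronwall's inequality gives the bounds.

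Next consider the equation
$$\Gamma(a_0+Y+R\omega)=\zeta_0+\eta_Y.$$
At the origin its derivative in $\omega$ is the identity, and the derivatives in $Y$ of its two sides agree. The implicit function theorem gives a $C^2$ solution $\omega(Y)$ with $\omega(0)=0$ and $\omega'(0)=0$. Put $a(Y)=a_0+Y+R\omega(Y)$. ∎

Fix a pattern. List the affine inequalities defining all its polyhedra as $h_i\le0$, where $h_i$ belongs to $P_{j(i)}$. Let $\ell_i$ be the linear part of $h_i$, and define the compact sets
$$S_i=\{s\in T_{j(i)}:h_i(\zeta_0(s))=0\}.$$
Tangency to the pattern means that $\ell_i\eta_Y\le0$ on $S_i$ for all $i$. Call $Y\in Z_\infty$ *radial* if $\ell_i\eta_Y\le0$ on a neighborhood of $S_i$ for all $i$. Let $\mathcal K$ be the convex cone of sums of a radial and a neutral variation.

**Lemma 4.2.** *Let $Y_1,\dots,Y_k\in\mathcal K$. If $Y=\sum\beta_\nu Y_\nu$ with sufficiently small $\beta_\nu\ge0$, then $\zeta_0+\eta_Y$ takes its values in $K$.*

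*Proof.* Write $\eta_Y=\eta^1+\eta^2$, where $\eta^1$ comes from the radial parts of the $Y_\nu$ and $\eta^2$ from the neutral parts.

On a fixed open neighborhood of $S_i$ we have $\ell_i\eta^1\le0$. On the rest of $T_{j(i)}$, the function $h_i(\zeta_0)$ has a negative upper bound. Hence $\zeta_0+\eta^1\in P_j$ on $T_j$ for small $\beta$.

Each $s$ has a neighborhood on which $\eta^2\in\mathcal L(\zeta_0(s))$. Shrink it so that, for small $\beta$, both $\zeta_0+\eta^1$ and $\zeta_0+\eta^1+\eta^2$ stay in the region where $K$ coincides with $\zeta_0(s)+K(\zeta_0(s))$. There the addition of $\eta^2$ preserves membership in $K$. Finitely many such neighborhoods cover $[t^0,t^1]$. ∎

## 5. Proof of the First Statement of Theorem 3.1

Put $J(Y)=I(a(Y))-I(a_0)$, so that $J'(0)=I'$. Write $J''[Y]$ for its Hessian form at $0$. Let $\Lambda$ be the linear space of those $\lambda$ for which $\lambda\cdot I'(Y)=0$ whenever $Y\in Z_\infty$ and $\eta_Y=0$.

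**Lemma 5.1.** *Equations (8) imply*
$$\lambda\cdot I'(Y)+M(\eta_Y)=0\qquad\text{for all }Y.\tag{15}$$
*For each $\lambda\in\Lambda$ they have exactly one solution $(\kappa,\bar\mu,p_0,p)$, which depends linearly on $\lambda$. For this solution,*
$$\lambda\cdot J''[Y]=Q(Y)\qquad(Y\in Z_\infty).\tag{16}$$

*Proof.* For any Lipschitz $(p_0,p)$, the Lagrangian $F(a)=\lambda\cdot I(a)+M(\Gamma(a))$ can be written
$$F(a)=G+\int_{t^0}^{t^1}\Big\{p_0\frac{dt}{ds}+p\cdot\frac{dx}{ds}-\sigma\,(p_0-\mu_0+H)\Big\}ds .\tag{17}$$
Given $\lambda,\kappa,\bar\mu$, determine $(p_0,p)$ from the differential equations in (8a) and the condition at $t^1$ in (8b). Integration by parts gives
$$F'(Y)=\big(G_{E^0}-(p_0,p)(t^0)\big)\cdot(\tau,y)(t^0)+G_bz-\int\{(p_0-\mu_0+H)\dot\tau+H_uv\}\,ds .$$
So the remaining equations of (8) are equivalent to $F'=0$, which is (15).

Equation (15) forces $M(\omega)=-\lambda\cdot I'(R\omega)$. This functional is continuous on $W^{1,1}$, so it has a unique representation (7) with $\bar\mu$ bounded. If $\lambda\in\Lambda$, it does satisfy (15), because the variation $Y-R\eta_Y$ has $\eta=0$. This proves existence, uniqueness and linearity.

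By (14),
$$F(a(Y))=F(a_0)+\lambda\cdot J(Y)+M(\eta_Y),$$
and the last term is linear in $Y$. On the other hand, differentiate (17) twice along $a(\varepsilon Y)$. The terms containing second derivatives of the family cancel by (8). Since $H_u=0$, what remains is (10). ∎

Now let $a_0$ be normal. By (9) and (15), every multiplier set satisfies $\lambda\cdot I'=0$ on the neutral variations. Normality therefore determines $\lambda_1,\dots,\lambda_\Omega$ from $\lambda_0$, and makes them zero if $\lambda_0=0$. Also $\lambda\in\Lambda$ by (15), so Lemma 5.1 determines the other multipliers. This proves (i).

## 6. Proof of the Inequality (12)

Assume (4) with some $c\ge0$. We prove (ii) with the stronger conclusion
$$Q(Y)\ge2c\lambda_0D_2(Y),\qquad D_2(Y)=\int_{t^0}^{t^1}|y-\tau\dot x_0|^2ds+|z|^2 .\tag{18}$$

Suppose first that $Y$ is critical and radial. Put
$$e=\tfrac12J''[Y]-(cD_2(Y),0,\dots,0).$$
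Let $\mathcal A\subset\mathbb R^{1+\Omega}$ be the convex cone of all vectors
$$I'(W)+\alpha e+d,$$
where $W\in\mathcal K$, $\alpha\ge0$, $d_\gamma\ge0$ for $\gamma\le n'$, and $d_\gamma=0$ for $\gamma>n'$. We claim that $\mathcal A$ is not the whole space.

Assume that it is. Take a simplex $\Delta\subset\mathbb R^{\Omega-n'}$ with $0$ in its interior. For each vertex $w$, choose $W(w)\in\mathcal K$ and $\alpha(w)\ge0$ such that the components of $I'(W(w))+\alpha(w)e$ are at most $-1$ for $\gamma\le n'$ and form the vector $w$ for $\gamma>n'$. Extend $W$ and $\alpha$ affinely to $\Delta$, which preserves these properties. Set
$$Y_\varepsilon(w)=\sqrt{\varepsilon\alpha(w)}\;Y+\varepsilon W(w).$$
Uniformly on $\Delta$,
$$J(Y_\varepsilon)=\sqrt{\varepsilon\alpha}\;I'(Y)+\varepsilon\big(I'(W)+\tfrac12\alpha J''[Y]\big)+o(\varepsilon).\tag{19}$$

Let $J_*$ consist of the components of $J$ with $\gamma>n'$. By (11) and (19), the continuous map
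$$w\mapsto w-\varepsilon^{-1}J_*(Y_\varepsilon(w))$$
tends uniformly to zero. For small $\varepsilon$, Brouwer's theorem gives it a fixed point in $\Delta$. At that point $J_*=0$, and $J_\gamma<0$ for $1\le\gamma\le n'$. By (14) and Lemma 4.2 the state constraint holds as well. Thus $a(Y_\varepsilon)$ is a reparametrization of an admissible arc $a_\varepsilon$, which approaches $a_0$ in the sense of (3).

The function $x_0$ is Lipschitz and differentiable almost everywhere. Changing the variable of integration to $s$ and using dominated convergence, we obtain
$$D(a_\varepsilon)=\varepsilon\alpha D_2(Y)+o(\varepsilon).$$
Since $I_0'(Y)\le0$, (19) now gives
$$I_0(a_\varepsilon)-I_0(a_0)-cD(a_\varepsilon)\le-\varepsilon+o(\varepsilon).$$
This contradicts (4), and the claim follows.

There is therefore a unit vector $\lambda$ which is non-negative on $\mathcal A$. That is,
$$\lambda_0,\dots,\lambda_{n'}\ge0,\qquad \lambda\cdot I'\ge0\ \text{ on }\mathcal K,\tag{20}$$
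and $\lambda\cdot e\ge0$. By (20), $\lambda\cdot I'$ vanishes on the linear space of neutral variations. In particular $\lambda\in\Lambda$. Lemma 5.1 now supplies a multiplier set, and (16) turns $\lambda\cdot e\ge0$ into (18).

Next let $Y$ be any critical variation tangent to the pattern. Lemma 7.2 below gives critical radial variations $Y^k\to Y$ in $Z_2$. Let $\lambda^k$ be the corresponding unit vectors, and pass to a subsequence with $\lambda^k\to\lambda$.

Conditions (20) pass to the limit. So does (18), because $Q$ is linear in $\lambda\in\Lambda$ and is a continuous quadratic form on $Z_2$. By (15) and (20), $M(\eta_W)\le0$ for radial $W$. Lemma 7.2 extends this to all $W$ tangent to the pattern. This proves (ii).

For (iii), apply (ii) to each pattern, first with $Y=0$ and then with each critical variation tangent to it. By (i), all the multiplier sets so obtained coincide after division by $\lambda_0$.

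It remains to establish Lemma 7.2.

## 7. Two Auxiliary Lemmas

We use Hoffman's bound [17]: for any finite set of linear forms $\ell_i$ on $\mathbb R^d$, the distance from $\xi$ to the cone $\{\ell_i\le0\text{ for all }i\}$ is at most a constant times $\max_i(\ell_i\xi)^+$.

**Lemma 7.1.** *For any finite family of linear forms $\ell_i$ on $\mathbb R^d$ there is a smooth map $\Pi:\mathbb R^d\to\mathbb R^d$ such that $\Pi(\xi)-\xi$ and $\Pi'(\xi)$ are bounded and*
$$\ell_i\xi\le1\ \Rightarrow\ \ell_i\Pi(\xi)\le0,\qquad\quad|\ell_i\xi|\le1\ \Rightarrow\ \ell_i\Pi(\xi)=0 .\tag{21}$$

*Proof.* Adjoin the forms $-\ell_i$ to the family. It then suffices to obtain the first implication.

Choose a smooth $\chi\ge0$ with compact support such that $\sum_{k\in\mathbb Z^d}\chi(\xi-k)=1$. For each $k$, let $A_k$ be the set of indices $i$ such that $\ell_i\le1$ at some point of the support of $\chi(\cdot-k)$.

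The numbers $\ell_ik$ with $i\in A_k$ have an upper bound independent of $k$, and only finitely many different sets $A_k$ occur. Hoffman's bound therefore gives points $\xi_k$ with
$$\ell_i\xi_k\le0\quad(i\in A_k),\qquad\sup_k|\xi_k-k|<\infty .$$
Define $\Pi(\xi)=\sum_k\chi(\xi-k)\,\xi_k$. If $\ell_i\xi\le1$, then $i\in A_k$ for every $k$ contributing to this sum. Hence $\ell_i\Pi(\xi)\le0$. Finally,
$$\Pi(\xi)-\xi=\sum_k\chi(\xi-k)(\xi_k-\xi),\qquad \Pi'(\xi)=\sum_k(\xi_k-\xi)\,\chi'(\xi-k).$$
Each sum has a bounded number of nonzero terms, and these terms are uniformly bounded. ∎

**Lemma 7.2.** *If $Y$ is tangent to a pattern, there are radial variations $Y^k\to Y$ in $Z_2$ with $I'(Y^k)=I'(Y)$.*

*Proof.* Write $\eta=\eta_Y$ and $S_i^0=\{s\in S_i:\ell_i\eta(s)=0\}$. Let $\mathcal W$ be the convex set of $\omega\in H^1$ such that, for every $i$,
$$\ell_i\omega\le0\ \text{ near }S_i,\qquad \ell_i\omega=0\ \text{ near }S_i^0 .$$
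By (21) and the continuity of $\eta$, the functions $\delta\,\Pi(\eta/\delta)$ belong to $\mathcal W$ for $\delta>0$. As $\delta\to0$ they remain bounded in $H^1$ and converge uniformly to $\eta$. Hence they converge weakly in $H^1$. By Mazur's theorem, $\eta$ lies in the strong closure of $\mathcal W$.

Extending an element of $\mathcal W$ by constants and mollifying with a sufficiently small radius keeps it in $\mathcal W$. So there are smooth $\omega^k\in\mathcal W$ with $\omega^k\to\eta$ in $H^1$.

Choose variations $V^k\to Y$ in $Z_2$ whose components $\dot\tau,v$ are continuous, and put
$$\tilde Y^k=V^k+R(\omega^k-\eta_{V^k}).$$
Then $\tilde Y^k\in Z_\infty$, $\eta_{\tilde Y^k}=\omega^k$, and $\tilde Y^k\to Y$ in $Z_2$.

We now restore the value of $I'$. Let $\mathcal M$ be the linear space of $W\in Z_\infty$ with $\ell_i\eta_W=0$ near $S_i^0$ for every $i$. Choose a finite dimensional subspace $\mathcal M_0\subset\mathcal M$ which $I'$ maps bijectively onto $I'(\mathcal M)$. Since $\tilde Y^k\in\mathcal M$ and $I'(\mathcal M)$ is closed, we have $I'(Y)\in I'(\mathcal M)$. Hence there are $W^k\in\mathcal M_0$ with
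$$I'(W^k)=I'(Y)-I'(\tilde Y^k),\qquad W^k\to0.$$
Put $Y^k=\tilde Y^k+W^k$.

As $\mathcal M_0$ is finite dimensional, there are open sets $U_i\supset S_i^0$ on which $\ell_i\eta_W=0$ for all $W\in\mathcal M_0$. Near each point of $S_i\cap U_i$ we therefore have $\ell_i\eta_{Y^k}=\ell_i\omega^k\le0$.

On the compact set $S_i\setminus U_i$ we have $\ell_i\eta<0$, and $\eta_{Y^k}\to\eta$ uniformly. So for large $k$, $\ell_i\eta_{Y^k}<0$ on and near that set. Thus $Y^k$ is radial for large $k$. ∎

This completes the proof of Theorem 3.1.

**Remark.** If $u_0$ is piecewise continuous, optimality is needed only among piecewise continuous controls, as in [1]. In Sections 4–7, replace $L^\infty$ by the functions which are piecewise continuous on one fixed finite partition. The partition should contain the jumps of $u_0$ and of the piecewise continuous variations which exhibit normality.

If, moreover, $K$ does not restrict $t$ and only variations with $\tau=0$ are wanted, then $\sigma,\tau,p_0,\mu_0$ may be omitted throughout. The proof then uses only the derivatives in $t$ which are assumed in [1].

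## 8. Proof of Theorem 3.2

**A pattern for $\mathcal T$.** Let $r$ be a corner, and let $\pi_r$ be the orthogonal projection onto $\mathcal L_r^\perp$. We have $\pi_rw^\pm\ne0$, since otherwise the convexity of $K_r$ near $w^\pm$ would make $K_r$ convex.

Near $w^\pm$ the cone $K_r$ coincides with a convex cone. By homogeneity and invariance under $\mathcal L_r$, there are polyhedral cones $V^\pm\supset\mathcal L_r$, with $w^\pm$ in their interiors, such that $K_r\cap V^\pm$ is convex. A convex finite union of polyhedral cones is finitely generated, so $K_r\cap V^\pm$ is polyhedral.

Choose a closed cube $B_r$ centered at $\zeta_0(r)$ in which $K$ coincides with $\zeta_0(r)+K_r$. Choose $r_0,\varepsilon_0>0$ so that the intervals $|s-r|\le r_0$ are disjoint and interior, $\bar\mu$ has bounded variation on them, and for $0<\pm(s-r)\le r_0$,
$$\zeta_0(s)\in\operatorname{int}B_r,\qquad \zeta_0(s)-\zeta_0(r)+\xi\in V^\pm\quad\text{whenever }|\pi_r\xi|\le2\varepsilon_0|s-r| .\tag{22}$$

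To the two halves of such an interval assign the polyhedra
$$P^\pm=\big(\zeta_0(r)+K_r\cap V^\pm\big)\cap B_r.$$
The tangent cone of $P^\pm$ at $\zeta_0(s)$ equals $K(\zeta_0(s))$ for $0<\pm(s-r)\le r_0$, and contains $\mathcal L_r$ for $s=r$.

Cover the remaining times by finitely many closed intervals, on each of which $\zeta_0$ stays in the interior of a cube $B$ with $K\cap B$ a polyhedron. Assign $K\cap B$ to that interval. Every $Y$ with $\eta_Y\in\mathcal T$ is tangent to the resulting pattern. Hence $\mathcal C_0\subset\mathcal C$. By (B) and Lemma 4.1,
$$M(\eta)\le0\qquad(\eta\in\mathcal T).\tag{23}$$

**Necessity.** Assume quadratic growth. By uniqueness, (18) holds on $\mathcal C_0$ for the multiplier set of (B), with $c>0$.

Suppose that $Y\in\mathcal C_0$ and $Q(Y)\le0$. Then $z=0$ and $y=\tau\dot x_0$ almost everywhere. As $y$ is continuous, (A) forces $\tau=0$ at every jump of $u_0$. Also $\tau(t^0)=\tau(t^1)=0$ by (11). Thus $\tau=0$ and $y=0$. Now $Q(Y)=-\int v^{\mathsf T}H_{uu}v\,ds$, so $v=0$ by (B).

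For sufficiency we must control the sign of $M$ on admissible increments. Near a corner these need not belong to $\mathcal T$.

**Lemma 8.1.** *There is $c_1>0$ such that, if $\delta$ is sufficiently small in $W^{1,\infty}$ and $\zeta_0+\delta$ takes its values in $K$, then*
$$M(\delta)\le-c_1\sum_r|\pi_r\delta(r)| .\tag{24}$$

*Proof.* Fix a corner $r$, and put $\rho=|\pi_r\delta(r)|$. For $\eta$ supported near $r$ we have $M(\eta)=-\int\eta\cdot d\bar\mu$. If such an $\eta$ is Lipschitz and has values in $\mathcal L_r$, then $R\eta$ is neutral. So by (9) the measure $d\bar\mu$ annihilates $\mathcal L_r$ near $r$. In particular $m_r\perp\mathcal L_r$.

We first show that, for some $c_2>0$ and all small $\delta$ as in the statement,
$$m_r\cdot\delta(r)\le-c_2\rho .\tag{25}$$
Otherwise there are such $\delta_k\to0$, with $\rho_k>0$, for which $\pi_r\delta_k(r)/\rho_k$ tends to a unit vector $\xi\perp\mathcal L_r$ with $m_r\cdot\xi\ge0$. For fixed $h\ge0$ and large $k$, the cone $K_r$ contains
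$$\rho_k^{-1}\big[\zeta_0(r\pm h\rho_k)-\zeta_0(r)+\delta_k(r\pm h\rho_k)-\delta_k(r)+\pi_r\delta_k(r)\big].$$
Since $\|\dot\delta_k\|_\infty\to0$, these vectors converge to $\xi+hw^\pm$. As $K_r$ is closed, this contradicts (13).

If $\rho>0$, choose a Lipschitz function $\chi_r$ with values in $[0,1]$, equal to $1$ for $|s-r|\le\rho/\varepsilon_0$ and to $0$ for $|s-r|\ge2\rho/\varepsilon_0$. If $\rho=0$, put $\chi_r=0$. We may assume that $\|\dot\delta\|_\infty\le\varepsilon_0$. Then $|\pi_r\delta|\le3\rho$ on the support of $\chi_r$, and (25) gives
$$M(\chi_r\delta)\le-c_2\rho+3\rho\,|d\bar\mu|\big(\{0<|s-r|<2\rho/\varepsilon_0\}\big)\le-\tfrac12c_2\rho\tag{26}$$
for small $\delta$.

It remains to check that $(1-\sum_r\chi_r)\delta\in\mathcal T$.

* At a corner its value lies in $\mathcal L_r$.
* If $s\neq r$ and $\rho/\varepsilon_0\le|s-r|\le r_0$, then $|\pi_r\delta(s)|\le2\varepsilon_0|s-r|$. By (22), both $\zeta_0(s)$ and $\zeta_0(s)+\delta(s)$ lie in the convex set $P^\pm$. Hence $\delta(s)\in K(\zeta_0(s))$.
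* Outside the intervals $|s-r|\le r_0$, both points lie in one of the convex sets $K\cap B$, with the same conclusion.
* At all other times the function vanishes.

Adding (23) and (26) gives (24). ∎

**Sufficiency.** Suppose that $Q>0$ on $\mathcal C_0\setminus\{0\}$ and that quadratic growth fails. Then there are admissible arcs $a_k$, $1/k$-close to $a_0$ by means of maps $\theta_k$, with
$$I_0(a_k)-I_0(a_0)<D(a_k)/k .\tag{27}$$

Replace $\theta_k$ by its piecewise affine interpolant $\tilde\theta_k$ at $t^0$, $t^1$ and the jumps of $u_0$. The map $\theta_k^{-1}\circ\tilde\theta_k$ preserves each interval of continuity of $u_0$ and tends uniformly to the identity. Since $u_0$ is uniformly continuous on these intervals, the left side of (3) still tends to zero.

Regard $a_k$, reparametrized by $\tilde\theta_k$, as an extended arc $a_0+Y_k$. Then $\|Y_k\|_\infty\to0$, and $\tau_k$ is piecewise affine. Put
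$$e_k=\|Y_k\|_2,\qquad \delta_k=\Gamma(a_k)-\zeta_0.$$
By (27), $e_k>0$. Also $\delta_k\to0$ in $W^{1,\infty}$.

By Taylor's formula and Gronwall's inequality, the increment of $(t,x)$ differs from $(\tau_k,y_k)$ by $O(e_k^2)$ uniformly. Consequently
$$I(a_k)-I(a_0)=I'(Y_k)+O(e_k^2),\qquad\|\delta_k-\eta_{Y_k}\|_\infty=O(e_k^2),\qquad D(a_k)=O(e_k^2).\tag{28}$$
Expanding (17), and using (8) and $\|Y_k\|_\infty\to0$, we get
$$F(a_k)-F(a_0)=\tfrac12Q(Y_k)+o(e_k^2).$$
Since $\lambda_\gamma I_\gamma(a_k)\le0$ for $\gamma\ge1$, relations (24), (27) and (28) yield
$$\tfrac12Q(Y_k)+c_1\sum_r|\pi_r\delta_k(r)|\le o(e_k^2).\tag{29}$$

Pass to a subsequence along which $Y_k/e_k$ converges weakly in $Z_2$ to some $Y$. The components $\tau,\dot\tau,y,z$ then converge uniformly, and $\delta_k/e_k\to\eta_Y$ uniformly.

By (27) and (28), $Y$ is critical. Since $\zeta_0+\delta_k\in K$, we have $\eta_Y(s)\in K(\zeta_0(s))$ for every $s$. By (29), $\pi_r\delta_k(r)=O(e_k^2)$, so $\eta_Y(r)\in\mathcal L_r$. Thus $Y\in\mathcal C_0$.

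The term $-\int v^{\mathsf T}H_{uu}v\,ds$ of $Q$ is weakly lower semicontinuous, and all the other terms converge. So (29) gives $Q(Y)\le0$, and hence $Y=0$. But then $\|v_k\|_{L^2}/e_k\to1$, and (B) gives $\liminf Q(Y_k)/e_k^2>0$. This contradicts (29), and Theorem 3.2 is proved. ∎

## 9. Examples

In all three examples $\dot x=u\in\mathbb R^2$ on $[-1,1]$. In the first two, $\psi=x$ and
$$K=\mathbb R\times\{x:\min(x_1,x_2)\le0\},$$
so that the open positive quadrant is an obstacle.

**Example 9.1 (displacements of time are needed).** Let $0<\omega<\pi$ and $L_0=\frac12(|u|^2-\omega^2|x|^2)$. Consider
$$x_0(t)=\frac{\sin\omega|t|}{\omega}\times\begin{cases}(-1,2),&t\le0,\\ (2,-1),&t\ge0,\end{cases}$$
with its end points held fixed. This arc touches the obstacle only at $t=0$, and it is normal.

Both halves solve $\ddot x=-\omega^2x$ with the same energy. So (15) holds with $\lambda_0=1$ and
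$$M(\eta_Y)=y_1(0)+y_2(0).$$
If $\xi\in\mathbb R^2$ is nonzero and $\xi_1+\xi_2\ge0$, then one of the rays from $\xi$ in the directions $(2,-1)$ and $(-1,2)$ enters the obstacle. Hence the corner is strict.

In any pattern, some $T_j$ accumulates at $0$ from the right, and some $T_j$ from the left. For a tangent variation this gives $\eta_Y(0)+hw^\pm\in K_0$ for all $h\ge0$, and hence $M(\eta_Y)\le0$. Thus (A)–(C) hold.

For $Y\in\mathcal C_0$ with $\tau=0$, the function $y$ vanishes at $-1$, $0$ and $1$. So $Q=\int(|v|^2-\omega^2|y|^2)$ is positive definite on these variations. The sufficiency proof of Section 8, with $\tau_k=0$, shows that $a_0$ is a weak local minimum for every $\omega<\pi$.

Now let the arc pass through the origin at a nearby time $r$, each half still solving $\ddot x=-\omega^2x$. Its cost is
$$\frac{5\sin^2\omega}{2\omega}\,\big[\cot\omega(1+r)+\cot\omega(1-r)\big].$$
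Reparametrize these arcs piecewise affinely and differentiate at $r=0$. This gives $Y^*\in\mathcal C_0$ with $\tau(0)=1$ and
$$Q(Y^*)=10\,\omega\cot\omega.$$
Each arc of the family is stationary for its own passage time, so $Y^*$ is $Q$-orthogonal to the variations in $\mathcal C_0$ with $\tau=0$.

Therefore quadratic growth holds exactly when $\omega<\pi/2$. For $\pi/2<\omega<\pi$ the arc violates (12), although it satisfies every necessary condition for a weak minimum.

**Example 9.2 (hypothesis (C) cannot be deleted).** For $\alpha>0$ let
$$L_0=\tfrac12|u|^2+6tx_1-6\alpha tx_2,\qquad x(-1)=(b_1,\alpha),\qquad x(1)=(1,b_2).$$
Take $x_0=(0,-\alpha t^3)$ for $t\le0$ and $x_0=(t^3,0)$ for $t\ge0$. For an increment $y$ compatible with the end conditions, the change in cost is exactly
$$\tfrac12\int_{-1}^1|\dot y|^2dt-6\int_{-1}^0|t|\,y_1\,dt-6\alpha\int_0^1t\,y_2\,dt .$$
The arc is normal, (A) and (B) hold, and $Q=\int|v|^2$ is positive on $\mathcal C_0\setminus\{0\}$. The only corner is $t=0$, which is passed with zero velocity.

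Choose a smooth $\beta\ge0$, supported in $(-1,0)$, with
$$\int\big(\tfrac12\dot\beta^2-6|t|\beta\big)dt=-c_3<0.$$
Choose a smooth $\chi$, supported in $(-2,1)$, which equals $1$ on $[-1,0]$. Put
$$y_1=h^3\beta(t/h),\qquad y_2=-\chi(t/h)\,x_{0,2}(t).$$
The perturbed arc is admissible, since its second coordinate vanishes for $t\ge-h$ and its first for $t\le-h$. The change in cost is $h^5(-c_3+C\alpha^2)$, with $C$ independent of $h$ and $\alpha$. So for small $\alpha$ the arc is not a local solution. We do not obtain a characterization of optimality at such tangential passages.

**Example 9.3 (the rank condition cannot be deleted).** With free end points, minimize
$$\int_{-1}^1\big(|u|^2-\tfrac1{18}x_2^2-x_1\big)dt\qquad\text{subject to}\qquad x_1\le0,\quad x_1+tx_2\le t^4 .$$
Along $x_0=0$ the two constraint gradients are dependent only at $t=0$.

Let $h=|x_2(0)|$. If $\|u\|_{L^2}\ge h/2$, then $\int x_2^2\le18\|u\|_{L^2}^2$, and the cost is non-negative. Otherwise $x_2$ has constant sign and $h/2\le|x_2|\le3h/2$. In that case
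$$-\int x_1\,dt\ge\int(tx_2-t^4)^+dt\ge\tfrac3{10}(h/2)^{5/3}\ge\tfrac1{18}\int x_2^2\,dt$$
for small $h$. So $x_0$ is a strong local minimum.

The constant variation $y=(0,1)$ is critical and tangent, and the Hessian of the cost is negative on it. The constraints are affine in $x$ and so contribute nothing to the second variation. The strictly inward variation $y=(-1,0)$ excludes $\lambda_0=0$. Thus (12) fails.
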